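# Adversarial Bandits with Multi-User Delayed Consumption: How Delay Reduces the Cost of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay is usually a pure cost in adversarial multi-armed bandits: with $N$ arms and $T$ rounds, it adds a term to the regret $\sqrt{NT}$. We show that delay can instead remove the factor $\sqrt N$. We study the multi-user model of Li et al., in which one arm is broadcast to $M$ users per round, when each user's loss is drawn from the adversarial distribution in force at the time that user responds. For geometric delays with mean $D-1$, we prove that at every horizon the minimax regret per user is, up to logarithmic factors,
$$\min\Big\{T,\ \sqrt{T\big(1+N/\min\{M,D\}\big)}+N+D\Big\}.$$
With enough users and enough delay, bandit feedback therefore attains the full-information rate. For bounded delays, we show that the gain depends on the shape of the delay law. If the users' delays are fixed and fill an interval ending at $D-1$, the long-horizon minimax regret is the classical rate $M\sqrt{T(N+D\ln N)}$ multiplied by $\sqrt{\tau/D}$, up to a factor $\sqrt{\ln 2D}$. Here $\tau\in[1,D]$ is an explicit function of the law.

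## I. Introduction

In an adversarial multi-armed bandit, a player repeatedly chooses one of $N$ arms and observes only the loss of that arm. The minimax regret is of order $\sqrt{NT}$ [2], [3], compared with $\sqrt{T\ln N}$ under full information. The difference is the cost of exploration. When feedback arrives $d$ rounds late, the rate becomes $\sqrt{T(N+d\ln N)}$ [4], [5].

Li, Guo, Li, Wang and Jia [1] observed that a recommendation or caching decision reaches many users, each with its own delay. Their motivation has two further features. The users share a feedback distribution that changes over time, and some users answer late because they consume the content late. Their formal model allows arbitrary losses and uses neither feature, so every algorithm in it has worst-case regret $\Omega(M\sqrt{NT})$.

In this paper, we keep both features. A user who receives an item in round $t$ and consumes it in round $t+d$ evaluates it under the distribution of round $t+d$. An oblivious adversary may change that distribution arbitrarily in every round. We call this *delayed consumption*.

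One broadcast now samples an arm at many different times, which suggests that exploration becomes cheaper. However, the adversary can make these samples redundant by holding the losses constant for a while. Our answer is that a persistent difference between two arms can be turned into profit. We prove that this profit pays for the redundancy on every loss sequence, to an extent determined by the delay law.

The main contributions are as follows.

- We propose Survey-and-Duel, an algorithm that cancels the variance of its loss estimates against the profit from short contests between two arms.
- For geometric delays, a standard model of response times [19], we determine the minimax regret up to logarithmic factors for all $N,M,D,T$ (Theorems 1 and 3). When $M\ge D=N$, it is $\tilde\Theta(M\sqrt T)$ for $T\ge N^2$. The same users without delay would incur $\Theta(M\sqrt{NT})$.
- For every bounded delay law, we give upper and lower bounds at long horizons (Theorems 2 and 3). They match up to $\sqrt{\ln 2D}$ for all gap-free laws, and up to constants for uniform delays on $\{1,\dots,d\}$ (Corollary 1).
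- We show that extra observations alone do not explain the gain. A delay law can give the full gain while its mirror image gives essentially none.

Section II reviews related work and Section III states the problem. Section IV presents the algorithm and Section V analyzes it. Section VI gives applications and Section VII concludes. Two proofs appear in the Appendix.

## II. Related Work

### A. Multi-Armed Bandit

Seldin et al. [6] showed that observing $m$ chosen arms per round gives regret $\tilde\Theta(\sqrt{NT/m})$. Our player has no such side observations and pays for everything it sees.

The closest technique to ours is due to Bubeck, Li, Luo and Wei [7]. To obtain path-length bounds, they use the previous loss as a baseline and cancel a variance term by favoring the most recent arm. We adapt both ideas. Our regularizers come from [5] and [8].

### B. Delayed Feedback

Weinberger and Ordentlich [9] and Joulani et al. [10] handle delay with a pool of copies of one learner, as we do. Gatmiry and Schneider [12] give optimal full-information bounds for each delay schedule. Bar-On and Mansour [11] allow observations to be revised over time, and Cesa-Bianchi et al. [13] study losses that arrive in anonymous pieces. Baghi [14] reduces the dependence on the number of arms by assuming informative intermediate states.

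### C. Losses with Memory

Anava et al. [15] and Kumar et al. [16] let the current loss depend on past actions, under full information. Our quantity $\tau$ is classical in control theory, where it is the least squared error with which a linear system can track a step [17].

### D. Discussion

The bandit bounds in [1], [4], [5], [11] and [13] are all at least of order $\sqrt{NT}$ per user, and they grow with the delay. To our knowledge, delay has not previously been shown to lower the order of the minimax regret of an adversarial bandit. Our focus is therefore the coefficient of $NT$.

## III. Problem Formulation

There are $N\ge2$ arms, $M$ users and $T$ rounds. Before the game, an adversary fixes a distribution on $[0,1]$, with mean $\mu_i(t)$, for every arm $i$ and time $t\ge1$.

In round $t$ the player broadcasts an arm $A_t$. User $j$ consumes it in round $t+d_t^j$ and draws a loss $l^j_{A_t}(t)$ from that arm's distribution at time $t+d_t^j$. The loss is reported, with the label $(t,j)$, at the end of that round.

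The delays are independent nonnegative integers. Each user has a fixed, known delay law, which may be a point mass. Given the delays, the losses are independent.

Let $\kappa$ be the expected number of distinct values among $d_t^1,\dots,d_t^M$. Define
$$q_u=\frac1M\sum_{j=1}^M\mathbb P(d_t^j=u),\qquad \tilde f(t)=\sum_{u\ge0}q_uf(t+u)$$
for any sequence $f$. The regret is
$$\mathcal R=M\Big(\mathbb E\sum_{t=1}^T\tilde\mu_{A_t}(t)-\min_i\sum_{t=1}^T\tilde\mu_i(t)\Big),$$
and $\mathcal R_T^*$ is its minimax value. Comparing with the best arm on the realized losses, as in [1], adds at most $\sqrt{MT\ln N}$ by Hoeffding's inequality. This changes none of our rates. The letters $c,C$ denote positive absolute constants.

We consider two families of delays.

**Memoryless delays.** Every user has the law $q_u=\alpha\rho^u$, where $\rho=1-\alpha$. We put $D=1/\alpha$ and assume $D\ge2$.

**Bounded delays.** The smallest and largest possible delays are $d_{\min}$ and $d_{\max}$. We put $D=d_{\max}+1$ and $Q(z)=\sum_uq_uz^{u+1}$. Counting zeros with multiplicity, define
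$$\tau=\sum_{Q(a)=0,\ |a|<1}\frac{1-|a|^2}{|1-a|^2},\qquad v=\min\Big\{1,\ \min_{\mathcal S}\Big(\frac{\tau}{|\mathcal S|}+\frac1{M|\mathcal S|^2}\sum_{u\in\mathcal S}\frac1{q_u}\Big)\Big\}.\tag{1}$$
Here $\mathcal S$ ranges over sets of at least two consecutive delays with positive mass.

We identify a power series with its coefficient sequence and write $\|\cdot\|$ for the $\ell_2$ norm. The series $U=(1-Q)/(1-z)$ has coefficients $U_n=\sum_{u\ge n}q_u$. Lemma 4 provides a real polynomial $P$ with
$$\|U-QP\|^2\le2\tau.\tag{2}$$
Let $H\ge\max\{D,1/q_{d_{\min}}\}$ be the least integer for which such a $P$ has degree less than $H$ and coefficients in $[-H,H]$.

## IV. Algorithm

Fix a convex function $\psi$. Let $\Psi(p)=\sum_i\psi(p_i)$, and let $\mathrm{Br}$ be its Bregman divergence. Let $\Delta_\epsilon$ be the set of probability vectors with all entries at least $\epsilon$.

**Algorithm 1 (Survey-and-Duel).** Keep a pool of vectors in $\Delta_\epsilon$, all initially uniform, and divide time into blocks. At the start of a block, take the first vector $p$ that is not waiting for an update. Toss a fair coin to choose one of two modes.

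1. *Survey.* Partition the block into $m$ slots. Draw $I_1,\dots,I_m$ independently from $p$, and play $I_r$ throughout slot $r$. When all reports have arrived, compute a score $Y_r$ for each slot and set
$$\hat L_i=\frac2{p_i}\sum_{r=1}^m\mathbb I\{I_r=i\}(Y_r-Y_{r-1}).$$
Here $Y_0=Y_m$, except that $Y_0=0$ when $m=1$. Replace $p$ by the minimizer of $\langle x,\hat L\rangle+\mathrm{Br}(x,p)$ over $x\in\Delta_\epsilon$.

2. *Duel.* Draw $I,J$ independently from $p$. In round $s$, choose $I$ with probability $x_s$ and otherwise choose $J$. Record $\sigma_s=1/x_s$ in the first case and $\sigma_s=-1/(1-x_s)$ in the second. Leave $p$ unchanged and put $\hat L=0$.

### A. Memoryless Delays

Let $\Lambda=10\ln(2MNDT)$ and $\epsilon=1/(NT)$. Take $\psi(x)=-\frac1\eta\ln x+\frac1\beta x\ln x$, with
$$\eta=\min\Big\{\frac1{1000\Lambda},\ \Lambda\sqrt{\frac{N\min\{M,D\}}T}\Big\},\qquad \beta=\min\Big\{\frac1{1000D\Lambda},\ \sqrt{\frac{\ln N}T}\Big\}.$$
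Put $\gamma=4\beta D\Lambda+24\eta$. Since $\Lambda\ge20$, we have $\gamma\le1/128$.

Each round ends the current block independently with probability $\alpha$. Number the rounds of a block from $0$. In a survey, every round is a slot, and its score is the average of its $M$ reports.

In a duel, let $\pi_s=1-\prod_{u=0}^s(1-q_u)^M$. This is the probability that some report from the block arrives in round $s$. If any arrive, select the one with the lexicographically first label. Let $l$ be its value and $s'$ its broadcast round. Set
$$\hat\delta_s=\frac{1-\rho^{s+1}}{\pi_s}\,\sigma_{s'}\,l,\qquad x_{s+1}=\frac12-4\gamma\hat\delta_s,\qquad x_0=\frac12,$$
with $\hat\delta_s=0$ if no report arrives.

We have $\pi_s\ge1-e^{-(1-\rho^{s+1})}\ge(1-\rho^{s+1})/2$. By induction, $|\hat\delta_s|\le8$ and $x_s\in[1/4,3/4]$.

### B. Bounded Delays

Let $\epsilon=T^{-3/4}$. Take $\psi(x)=-\frac4\eta\sqrt x+\frac1\beta x\ln x$, with $\eta=1/\sqrt{vT}$ and $\beta=\sqrt{\ln N/(\tau T)}$. Every block has $B=8H^3$ rounds, numbered from $1$.

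The survey scores are
$$Y_r=\frac1M\sum_{s\in\text{slot }r}\ \sum_{j=1}^M\omega_{s,d_s^j}\,l^j_{A_s}(s).$$
If $v=1$, every round is a slot and $\omega\equiv1$. Otherwise, let $\mathcal S$ attain the minimum in (1), and let $m=|\mathcal S|$. The slots are then the residue classes modulo $m$, and
$$\omega_{s,u}=\begin{cases}\mathbb I\{u\in\mathcal S\}/(mq_u),&D\le s+u\le B,\\ 1,&\text{otherwise.}\end{cases}$$

The duel uses the matrix $K$ of Lemma 5, which can be found by semidefinite programming. Put $\gamma_i=4\beta+36\eta/(m\sqrt{p_i})$ and
$$\hat\delta_{s+d_{\min}}=\frac{\sigma_s}{Mq_{d_{\min}}}\sum_j\mathbb I\{d_s^j=d_{\min}\}\,l^j_{A_s}(s),\qquad x_s=\frac12-2\gamma_I\sum_{t<s}K_{s,t}\hat\delta_t,$$
where $\hat\delta_t=0$ for $t\le d_{\min}$.

## V. Regret Analysis

Lemmas 1 and 2 serve both versions of the algorithm. Lemma 3 supports Theorem 1, and Lemmas 4 and 5 support Theorem 2. The lower bounds come last.

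Within a block, expectations are conditional on everything generated by earlier blocks. Let $L_i$ be the expected sum of $\tilde\mu_i(s)$ over the block, and let $L_{\rm alg}$ be the expected sum of $\tilde\mu_{A_s}(s)$. Define
$$\mathrm{St}(p,z)=\max_{x\in\Delta_\epsilon}\{\langle p-x,z\rangle-\mathrm{Br}(x,p)\}.$$

**Lemma 1.** *The following hold for both choices of $\psi$.*

*(a) Always $\mathrm{St}(p,z)\le2\|z\|_\infty$. If $|z_i|\le p_i\psi''(p_i)/4$ for all $i$, then $\mathrm{St}(p,z)\le2\sum_iz_i^2/\psi''(p_i)$.*

*(b) Suppose that in every block all coordinates of $\mathbb E\hat L-L$ are equal, and*
$$L_{\rm alg}-\langle p,L\rangle+\mathbb E\,\mathrm{St}(p,\hat L)\le\chi.$$
*Let $n_{\rm pool}$ and $n_{\rm block}$ count the vectors and blocks used. Let $n_{\rm over}$ be the number of rounds by which the last block overruns $T$. Then*
$$\mathcal R/M\le\mathbb En_{\rm pool}\big(\max_{\Delta_\epsilon}\Psi-\min_{\Delta_\epsilon}\Psi\big)+\chi\,\mathbb En_{\rm block}+\epsilon NT+\mathbb En_{\rm over}.$$

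*Proof.* (a) The first bound is immediate. For the second, maximize each coordinate's contribution separately over $x_i>0$. On $(0,2p_i]$ we have $\psi''\ge\psi''(p_i)/4$, so the contribution is at most
$$(p_i-x_i)z_i-\psi''(p_i)(x_i-p_i)^2/8\le2z_i^2/\psi''(p_i).$$
For $x_i\ge2p_i$, its derivative is at most $|z_i|-p_i\psi''(p_i)/4\le0$.

(b) Let $y\in\Delta_\epsilon$ put mass $\epsilon$ on every arm except the best. The optimality condition for the updated vector $p^+$ gives
$$\langle p-y,\hat L\rangle\le\mathrm{Br}(y,p)-\mathrm{Br}(y,p^+)+\mathrm{St}(p,\hat L).$$
The divergences telescope separately for each vector in the pool. The initial divergence is $\Psi(y)-\Psi(\mathbf 1/N)$. Also, $\mathbb E\langle p-y,\hat L\rangle=\langle p-y,L\rangle$.

Summing over the blocks bounds the regret against $y$ by the first two terms. Removing the rounds after $T$ and replacing $y$ by the best arm costs the last two. ∎

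**Lemma 2.** *Condition on the block length, and let $\ell_i$ be the sum of $\tilde\mu_i$ over the block. Suppose $\sum_r\mathbb E[Y_r\mid I_r=i]=\ell_i$ for all $i$. If $m\ge2$, then $\mathbb E\hat L_i=\ell_i-\langle p,\ell\rangle$ and*
$$\mathbb E\hat L_i^2\le2(\ell_i-\langle p,\ell\rangle)^2+\frac6{p_i}\sum_{r,k}p_k\,\mathbb E\big[(Y_r-Y_{r-1})^2\mid I_r=i,\ I_{r-1}=k\big].$$

*Proof.* In a survey, the pairs $(I_r,Y_r)$ are independent. Hence $X_r=\mathbb I\{I_r=i\}(Y_r-Y_{r-1})$ has mean $p_i(\mathbb E[Y_r\mid I_r=i]-\mathbb EY_{r-1})$. Each $X_r$ is correlated with at most two others, so $\operatorname{Var}(\sum_rX_r)\le3\sum_r\mathbb EX_r^2$. Both claims follow because a survey has probability $1/2$. ∎

### A. Regret under Memoryless Delays

The next lemma bounds the profit of a duel from below.

**Lemma 3.** *Every sequence $\delta$ with values in $[-1,1]$ satisfies*
$$2\sum_{s\ge1}\rho^s(1-\rho^s)\,\delta(s-1)\tilde\delta(s)\ \ge\ \sum_{s\ge0}\rho^s\tilde\delta(s)^2-1.$$

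*Proof.* Squaring the identity $\tilde\delta(s)=\alpha\delta(s)+\rho\tilde\delta(s+1)$ gives
$$2\alpha\rho\,\delta(s)\tilde\delta(s+1)=\tilde\delta(s)^2-\rho^2\tilde\delta(s+1)^2-\alpha^2\delta(s)^2.$$
Let $w_s=\rho^s(1-\rho^s)$. Then $w_0=0$, $w_{s+1}-\rho^2w_s=\alpha\rho^{s+1}$, and $\sum_sw_s\le\rho/\alpha$. Multiply the display by $w_{s+1}$, sum over $s\ge0$, and divide by $\alpha\rho$. ∎

**Theorem 1.** *Under memoryless delays, for all $N,M,D,T$, Survey-and-Duel satisfies*
$$\mathcal R\le CM\Big(\Lambda\sqrt{T\Big(\ln N+\frac N{\min\{M,D\}}\Big)}+\Lambda^3(N+D)\Big).$$

*Proof.* Let $n$ be the block length, so that $\mathbb P(n>s)=\rho^s$. Define
$$g_i(s)=\sum_kp_k\big(\tilde\mu_i(s)-\tilde\mu_k(s)\big)^2,\qquad G_i=\sum_{s\ge0}\rho^sg_i(s),\qquad G=\sum_ip_iG_i.$$

*Survey.* Each score lies in $[0,1]$ and, given its arm, has variance at most $1/(4M)$. Moreover, $|\tilde\mu_k(s)-\tilde\mu_k(s-1)|\le\alpha$. Apply Lemma 2, bounding the term of the first slot by $1$:
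$$\mathbb E[\hat L_i^2\mid n]\le2n\sum_{s<n}g_i(s)+\frac6{p_i}\Big(1+\sum_{s<n}\big(2g_i(s)+2\alpha^2+1/M\big)\Big).$$
This also holds for $n=1$, where $\hat L$ is unbiased and $\mathbb E[\hat L_i^2\mid n]\le2/p_i$. Thus all coordinates of $\mathbb E\hat L-L$ are equal, and
$$\mathbb E\big[\hat L_i^2\,\mathbb I\{n\le D\Lambda\}\big]\le2D\Lambda G_i+\frac6{p_i}(2G_i+2+D/M).\tag{3}$$

Let $n_i$ count the plays of arm $i$ in a survey. After one such play, another occurs in the block with probability $\rho p_i/(\alpha+\rho p_i)\le1-1/(1+Dp_i)$. Therefore, outside an event of probability at most $(N+1)e^{1-\Lambda}$,
$$n\le D\Lambda\quad\text{and}\quad n_i\le\Lambda(1+Dp_i)\ \text{ for all }i.$$
These inequalities imply $|\hat L_i|\le2\Lambda(1/p_i+D)\le p_i\psi''(p_i)/4$.

On the exceptional event, we use $\mathrm{St}\le4nNT$. Since $\mathbb En^2\le2D^2$, the Cauchy–Schwarz inequality bounds its contribution by $1/T$. Lemma 1(a), (3) and $1/\psi''(p_i)\le\min\{\beta p_i,\eta p_i^2\}$ now give
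$$\mathbb E\,\mathrm{St}(p,\hat L)\le\gamma G+24\eta+12\eta D/M+1/T.\tag{4}$$

*Duel.* Fix $I,J$ and put $\delta=\mu_I-\mu_J$. The selected report is determined by the delays alone. Given all delays and the history before round $s'$, the product $\sigma_{s'}l$ has mean $\delta(s)$. Hence $\mathbb E\hat\delta_s=(1-\rho^{s+1})\delta(s)$.

The block length is independent of the plays and reports. By Lemma 3, the expected loss of the duel is at most
$$\frac{L_I+L_J}2-2\gamma\Big(\sum_s\rho^s\tilde\delta(s)^2-1\Big).$$
A survey has expected loss $\langle p,L\rangle$. Averaging over the coin and over $I,J$ gives
$$L_{\rm alg}-\langle p,L\rangle\le-\gamma(G-1).$$
When we add (4), the terms in $G$ cancel. Lemma 1(b) therefore applies with $\chi=2\gamma+12\eta D/M+1/T$.

*Size of the pool.* By a union bound and Chernoff's inequality, two statements hold except with probability $2MTe^{-\Lambda}$. All delays in the first $T$ rounds are below $D\Lambda$, and no interval of at most $D\Lambda$ of these rounds contains more than $3\Lambda$ block ends. At most $3\Lambda$ vectors are then waiting at any time. Since always $n_{\rm pool}\le T$, we obtain $\mathbb En_{\rm pool}\le3\Lambda+2$.

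Finally, $\mathbb En_{\rm block}\le1+T/D$ and $\mathbb En_{\rm over}\le D$. Hence
$$\frac{\mathcal R}M\le C\Big(\frac{N\Lambda^2}\eta+\frac{\Lambda\ln N}\beta+\beta\Lambda T+\frac{\eta T}{\min\{M,D\}}+D\Big).$$
Substituting $\eta$ and $\beta$ proves the theorem. ∎

### B. Regret under Bounded Delays

We first collect the facts needed about $\tau$. Part (c) is the tracking formula known from control theory [17].

**Lemma 4.** *Let $\mathcal Z$ be a sub-multiset of the zeros of $Q$ in the open unit disc that contains $0$ and is closed under conjugation. Put*
$$\theta(z)=\prod_{a\in\mathcal Z}\frac{z-a}{1-\bar az},\qquad e=\frac{1-\theta}{1-z},\qquad\tau_{\mathcal Z}=\sum_{a\in\mathcal Z}\frac{1-|a|^2}{|1-a|^2}.$$

*(a) The sequence $e$ is real and orthogonal to $z^nQ$ for every $n\ge0$. Moreover, $\|e\|^2=\sum_ue_u=\tau_{\mathcal Z}$.*

*(b) Every tail sum satisfies $|\sum_{u\ge n}e_u|\le\tau_{\mathcal Z}$, and $\sum_u(u+1)e_u^2\le\tau_{\mathcal Z}\sum_{a\in\mathcal Z}4/(1-|a|^2)$.*

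*(c) We have $\tau=\inf_P\|U-QP\|^2$ over real polynomials, and $d_{\min}+1\le\tau\le D$.*

*(d) If $q$ is non-increasing from $d_{\min}$ onward, then $\tau=d_{\min}+1$ and $H\le3D^4$.*

The proof is in Appendix A. The next lemma plays the role of Lemma 3 for an arbitrary bounded law.

**Lemma 5.** *There is a matrix $(K_{s,t})_{1\le t<s\le B}$ with $\sum|K_{s,t}|\le2B^3$ such that every $\delta\in[-1,1]^{B+d_{\max}}$ satisfies*
$$\sum_{1\le t<s\le B}K_{s,t}\,\delta(t)\tilde\delta(s)\ \ge\ \Big(\sum_{s=1}^B\tilde\delta(s)\Big)^2-9\tau B.$$

*Proof.* Let $A$ be the $B\times(B+d_{\max})$ matrix with entries $A_{s,t}=q_{t-s}$, so that $\tilde\delta=A\delta$. Let $\Sigma$ be positive semidefinite with diagonal entries at most $1$. Put $S^2=\mathbf 1^\top A\Sigma A^\top\mathbf 1$, so $0\le S\le B$.

Let $\Gamma$ be the strictly lower triangular part of $A\Sigma$, and let $g$ be its largest absolute entry. We claim that
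$$S^2\le9\tau B+2B^3g.\tag{5}$$

Write $\Sigma+\mathrm{Id}=FF^\top$, where $F$ is lower triangular with columns $f_t$. Then $\|F^{-1}\|_{\rm op}\le1$, and every row of $F$ has squared norm at most $2$.

We have $AF=(A\Sigma+A)F^{-\top}$. The matrix $A$ vanishes below the diagonal, and $F^{-\top}$ is upper triangular. Hence $AF$ and $\Gamma F^{-\top}$ agree below the diagonal, and
$$\sum_{t<s}(AF)_{s,t}^2\le B^2g^2.\tag{6}$$

Next, $S^2\le\sum_t\big(\sum_s(AF)_{s,t}\big)^2$. Split each inner sum into $s\le t$ and $s>t$. For $D\le t\le B-H$, the first part equals
$$\sum_{n\ge0}U_nf_t(t+n)=\sum_{n\ge0}(U-QP)_nf_t(t+n)+\sum_{n<H}P_n(AF)_{t+n+1,t}.$$
By (2), the first sum on the right has square at most $2\tau\|f_t\|^2$. These squares total at most $8\tau B$.

For the remaining $t$, the first part combines at most $D$ entries of $f_t$ with coefficients in $[0,1]$. All these entries lie in a set of at most $4H$ rows of $F$. The squares of these parts therefore total at most $8HD\le\tau B$.

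What remains for each $t$ is a combination of the entries $(AF)_{s,t}$ with $s>t$, with coefficients of size at most $H+1\le2H$. By (6) and the triangle inequality,
$$S\le\sqrt{9\tau B}+2HB^{3/2}g.$$
Multiply by $S$, and use $S\sqrt{9\tau B}\le(S^2+9\tau B)/2$ and $S\le B$. This gives $S^2\le9\tau B+4HB^{5/2}g$, which implies (5).

The function $S^2-\langle K,\Gamma\rangle$ is affine in each of $K$ and $\Sigma$, and both range over compact convex sets. By (5) and the minimax theorem, a single $K$ with $\sum|K_{s,t}|\le2B^3$ makes it at most $9\tau B$ for every $\Sigma$. Take $\Sigma=\delta\delta^\top$. ∎

**Theorem 2.** *For every bounded delay law and every $T\ge(MNH)^C$, Survey-and-Duel satisfies*
$$\mathcal R\le CM\sqrt{T(\tau\ln N+vN)}.$$

*Proof.* Since $v\ge1/D$, we have $\eta/\sqrt\epsilon\le\sqrt D\,T^{-1/8}$. For a large enough $C$, the assumption on $T$ therefore ensures
$$8BMD\eta\le\sqrt\epsilon,\qquad\gamma_i\le1/(8B^4),\qquad\max\{B,NT^{1/4}\}\le\sqrt T.$$

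By (1), all weights $\omega$ are at most $MD$. Thus $|\hat L_i|\le2BMD/p_i\le p_i\psi''(p_i)/4$. By induction within a duel, $|\hat\delta_t|\le4H$ and $x_s\in[1/4,3/4]$.

*Survey.* We claim that $\tau/m\le v$ and that, for every arm $i$,
$$\sum_r\mathbb E[Y_r\mid I_r=i]=L_i,\qquad\sum_r\mathbb E[(Y_r-L_i/m)^2\mid I_r=i]\le2vB.\tag{7}$$
If $v=1$, this is immediate because $m=B$ and the scores lie in $[0,1]$.

Otherwise $\tau/m\le v$ by (1). For each slot $r$ and time $t\in[D,B]$, exactly one $u\in\mathcal S$ puts $t-u$ in slot $r$. Consequently,
$$\mathbb E[Y_r\mid I_r=i]=\frac1m\sum_{t=D}^B\mu_i(t)+b_r,$$
where $b_r\ge0$ comes from the remaining consumption times. These times keep their original weights, which proves the first part of (7). There are at most $2D$ of them, so $\sum_rb_r\le2D$.

The squared biases in (7) therefore total at most $4D^2$. The variances total at most
$$\frac1M\sum_{s,u}q_u\omega_{s,u}^2\le vB+2D.$$
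Since $6D^2\le vB$, the claim follows.

Put $G_i=\sum_kp_k(L_i-L_k)^2$. In Lemma 2, write
$$Y_r-Y_{r-1}=(Y_r-L_i/m)+(L_i-L_k)/m+(L_k/m-Y_{r-1}).$$
Using (7), we obtain $\mathbb E\hat L_i^2\le2G_i+\frac{18}{p_i}(G_i/m+4vB)$. Since $1/\psi''(p_i)\le\min\{\beta p_i,\eta p_i^{3/2}\}$, Lemma 1(a) gives
$$\mathbb E\,\mathrm{St}(p,\hat L)\le\sum_ip_i\gamma_iG_i+144\eta vB\sqrt N.\tag{8}$$

*Duel.* Fix $I,J$. Put $\delta(t)=\mu_I(t)-\mu_J(t)$ for $t>d_{\min}$, and $\delta(t)=0$ otherwise. Then $\mathbb E\hat\delta_t=\delta(t)$, and $\tilde\delta=\tilde\mu_I-\tilde\mu_J$ throughout the block. By Lemma 5, the expected loss of the duel is at most
$$(L_I+L_J)/2-2\gamma_I\big((L_I-L_J)^2-9\tau B\big).$$
It follows that $L_{\rm alg}-\langle p,L\rangle\le-\sum_ip_i\gamma_i(G_i-9\tau B)$.

Adding (8) cancels every $G_i$. Using $\tau/m\le v$, we may take $\chi=B(36\beta\tau+468\eta v\sqrt N)$. Reports arrive within one further block, so $n_{\rm pool}\le2$. Lemma 1(b) yields
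$$\frac{\mathcal R}M\le\frac{8\sqrt N}\eta+\frac{2\ln N}\beta+2T\big(36\beta\tau+468\eta v\sqrt N\big)+2\sqrt T.$$
Substituting $\eta$ and $\beta$ completes the proof. ∎

### C. Lower Bounds and Optimality

**Theorem 3.** *(a) Under memoryless delays, $\kappa\le\min\{M,2+D\ln M\}$, and for every $T$,*
$$\mathcal R_T^*\ge cM\min\big\{T,\ \sqrt{T(1+N/\kappa)}+N+D\big\}.$$

*(b) For every bounded delay law, with $\tau'=\max\{1,\tau/\ln2D\}$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T^*}{M\sqrt T}\ge c\sqrt{\tau'\Big(\ln N+\frac ND\Big)+\frac N\kappa}.$$

*Proof.* We draw $\mu$ at random before the game, and every user reports the current value of $\mu$ exactly. Let $n_i$ now count all plays of arm $i$.

*The term $N/\kappa$.* We follow the argument of [2]. Under $\mathbb P_0$, all $\mu_i(t)$ are independent fair bits. Under $\mathbb P_i$, the bits of arm $i$ instead have mean $1/2-\Delta$, where $\Delta=\frac18\min\{1,\sqrt{N/(\kappa T)}\}$.

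The arm $A_s$ is independent of the bits at times $s$ and later. The regret under $\mathbb P_i$ is therefore at least $M\Delta(T-\mathbb E_in_i)$.

Each play reveals at most $\kappa$ bits in expectation. By the chain rule, the transcripts under $\mathbb P_0$ and $\mathbb P_i$ have relative entropy at most $4\Delta^2\kappa\,\mathbb E_0n_i$. Pinsker's inequality gives
$$\frac1N\sum_i\mathbb E_in_i\le\frac TN+T\Delta\sqrt{\frac{2\kappa T}N}\le\frac{3T}4.$$
So the regret is at least $M\Delta T/4$, for any delay law.

*The terms $\sqrt T$ and $\sqrt{T\ln N}$.* Under $\mathbb P_0$, the player's expected loss is $MT/2$. For bounded delays, the central limit theorem shows that the best arm gains at least $cM\sqrt{T\ln N}$ for large $T$. For memoryless delays, each bit at a time in $[D,T]$ has weight at least $1/2$ in $\sum_{s\le T}\tilde\mu_i(s)$. Khintchine's inequality then gives $cM\sqrt T$ when $T\ge2D$.

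*The additive terms in (a).* Give one uniformly random arm loss $0$ and all others loss $1$. The first $s$ plays all miss that arm with probability at least $1-s/N$. This gives $cM\min\{N,T\}$.

Now use those losses only after time $T$, with all earlier losses zero. The regret is at least $\frac M2\sum_{s=1}^T\rho^s\ge cM\min\{D,T\}$. This also covers the term $\sqrt T$ when $T<2D$.

Finally, at most one of the $M$ delays is expected to reach $D\ln M$, which bounds $\kappa$. This proves (a).

Since $\kappa\le D$ for bounded delays, we have also proved (b) with $1$ in place of $\tau'$. Appendix B proves it with $\tau/\ln2D$. ∎

Theorems 1 and 3(a) give the memoryless rate stated in the abstract.

Call a bounded law *gap-free* if $q_u\ge1/(M+D)$ for all $u\in[d_{\min},d_{\max}]$. This includes uniform random delays on any interval. It also includes fixed delays that fill an interval, with any number of users at each delay.

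**Corollary 1.** *Suppose the law is gap-free, or is non-increasing from $d_{\min}\le1$ onward. For all sufficiently large $T$, up to a factor $C\sqrt{\ln2D}$,*
$$\mathcal R_T^*\asymp M\sqrt{T\big(\tau\ln N+N\tau/D+N/\kappa\big)}.$$
*For gap-free laws with $\tau=O(1)$, the bounds match up to constants. For fixed delays filling an interval, the rate is $\sqrt{\tau/D}\cdot M\sqrt{T(N+D\ln N)}$.*

*Proof.* By Theorems 2 and 3(b), it suffices to bound $v$.

For a gap-free law, let $m=D-d_{\min}$. If $m\ge\max\{2,D/2\}$, taking the whole support in (1) gives $v\le4\tau/D+2/M$, and $1/M\le1/\kappa$. Otherwise $\tau\ge D-m+1\ge D/2$, so $v\le2\tau/D$. For fixed delays, $\kappa=m$ and $D\le\tau+m\le2\tau m$, so the term $N/\kappa$ is absorbed.

For a non-increasing law with $d_{\min}\le1$, we have $\tau\le2$. Put $a_m=\min\{1,Mq_{d_{\min}+m-1}\}$. Taking the first $m$ delays in (1) gives $v\le3/(ma_m)$, which is trivial for $m=1$. Hence $\kappa\le\sum_ma_m\le3(1+\ln D)/v$. ∎

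By Lemma 4(d), the horizon required in Theorem 2 is polynomial in $M,N,D$ for non-increasing laws. The exponent from our proof is large.

No such polynomial works for all laws. For $\mathrm{Binomial}(d,1/2)$ delays we have $\tau=1$, but a delay is below $d/4$ with probability at most $e^{-d/8}$. Against fair bits held constant for $\lceil d/4\rceil$ rounds, the player gains at most $MTe^{-d/8}$, while the better of two arms gains $cM\sqrt{dT}$ when $T\ge4d$. The regret is thus $\Omega(M\sqrt{dT})$ for $4d\le T\le e^{d/8}$.

## VI. Applications

The table lists the order of $\mathcal R_T^*/(M\sqrt T)$ at long horizons. The first two rows are the classical rates.

| Delay law | $\tau$ | Rate |
|---|---|---|
| No delay | $1$ | $\sqrt N$ |
| Common delay $d$ | $d+1$ | $\sqrt{N+d\ln N}$ |
| Uniform on $\{1,\dots,d\}$ | $2$ | $\sqrt{\ln N+N/\min\{M,d\}}$ |
| $q_u\propto D-u$ for $0\le u<D$, with $M\ge D^2$ | $1$ | $\sqrt{\ln N+N/D}$ |
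| $q_u\propto u+1$ for $0\le u<D$ | $(D+2)/3$ | $\sqrt{N+D\ln N}$, up to $\sqrt{\ln2D}$ |

For the last row, the Eneström–Kakeya theorem places all zeros of $Q$ in the open unit disc. Thus $\theta(z)=Q(z)/(z^DQ(1/z))$ and $\tau=\theta'(1)=2Q'(1)-D$.

### A. Caching

In the caching example of [1], an arm is a combination of items, so $N$ is large and exploration dominates the regret. Suppose users consume content after uniform delays on $\{1,\dots,d\}$ and judge it by their preferences at that time. The third row shows that the effective number of arms falls by a factor $\min\{M,d\}$. More users then help until their number reaches the spread of the delays. Without delay, they do not improve the worst-case regret per user.

### B. Staged Deployment

When an operator rolls out a configuration gradually, the rollout schedule is the delay law. The last two rows are mirror images, with the same support and the same expected number of distinct observation times. The schedule that starts fast and tapers off obtains the full reduction in exploration cost. The one that starts slowly and accelerates obtains at most a logarithmic reduction.

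## VII. Conclusion

When users evaluate a broadcast arm at the time they consume it, dispersed delays can reduce the minimax regret of an adversarial bandit to the full-information rate. We determined this effect up to logarithmic factors, at every horizon for memoryless delays and at long horizons for all gap-free laws. The results assume an oblivious adversary and a known delay law. We have not determined the rate for arbitrary supports with gaps, or the short-horizon rate for general laws.

## Appendix

### A. Proof of Lemma 4

We use three standard facts about the Hardy space $\mathcal H^2$ of square-summable power series [18].

- The orthogonal complement $\mathcal K$ of $\theta\mathcal H^2$ is a finite-dimensional space of rational functions without poles in the closed unit disc. It is invariant under the backward shift.
- The reproducing kernel of $\mathcal K$ at $\lambda$ is $(1-\overline{\theta(\lambda)}\theta(z))/(1-\bar\lambda z)$.
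- The polynomial multiples of a polynomial without zeros in the open disc are dense in $\mathcal H^2$ (Beurling's theorem).

On the unit circle,
$$z\theta'/\theta=|\theta'|=\sum_{a\in\mathcal Z}\frac{1-|a|^2}{|z-a|^2}.$$

(a) The function $\theta$ has real coefficients and $\theta(1)=1$. Letting $\lambda\to1$ in the kernel shows that $e\in\mathcal K$ and $\langle f,e\rangle=f(1)$ for every $f\in\mathcal K$. Hence $\|e\|^2=e(1)=\theta'(1)=\tau_{\mathcal Z}$. Orthogonality holds because $z^nQ\in\theta\mathcal H^2$.

(b) Let $f$ be the $n$-fold backward shift of $e$. Then $|\sum_{u\ge n}e_u|=|\langle f,e\rangle|\le\|e\|^2$.

On the circle, $ze^2\bar\theta=|e|^2$. Differentiating arguments gives $\operatorname{Re}(ze'/e)=(|\theta'|-1)/2$ wherever $e\ne0$. By Parseval's identity, $\sum_u(u+1)e_u^2$ is the mean of $|e|^2(|\theta'|+1)/2$ over the circle. The claim follows from $1\le|\theta'|\le\sum_a4/(1-|a|^2)$.

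(c) Let $\mathcal Z$ contain all zeros in the open disc. Then $Q/\theta$ is a polynomial without zeros there, so the polynomials $QP$ are dense in $\theta\mathcal H^2$. Also,
$$U-e=\theta\,\frac{1-Q/\theta}{1-z}\in\theta\mathcal H^2.$$
The infimum is therefore $\|e\|^2=\tau$. Real polynomials suffice because $U$ and $Q$ are real. Taking $P=0$ gives $\tau\le D$, and the zero at the origin contributes $d_{\min}+1$.

(d) Write $k=d_{\min}$. Monotonicity gives $(1-z)Q=q_kz^{k+1}(1-\Pi)$, where $\Pi$ is the generating function of a probability law on the positive integers. Thus $Q$ has no nonzero root in the open disc, and $\tau=k+1$.

Consider
$$P^\infty=\frac{U-e}Q=\frac1{q_k(1-\Pi)}-\frac1{1-z}.$$
The coefficients of $1/(1-\Pi)$ are renewal probabilities, and $q_k\ge1/D$. Hence $|P_n^\infty|\le D$.

Let $P_n=c_nP_n^\infty$, where $c_n$ equals $1$ up to $n=D$, decreases linearly to $0$ at $n=D+2D^4$, and stays $0$. Since $U-e$ has degree less than $D$,
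$$(QP-U+e)_t=\sum_uq_u(c_{t-u-1}-c_t)P^\infty_{t-u-1}.$$
This error is at most $1/(2D^2)$ in absolute value. It is supported on at most $3D^4$ indices, all outside the support of $e$. Therefore $\|U-QP\|^2\le\tau+1\le2\tau$, and $H\le3D^4$. ∎

### B. Completion of the Proof of Theorem 3(b)

We construct bounded losses that the player cannot exploit and that contain many hidden signs. Each sign has a large effect on an arm's total loss, but one play can read at most two signs. Throughout, $O(1)$ denotes a quantity bounded independently of $T$.

**Step 1: a filter.** Let $\mathcal Z$ consist of the zeros of $Q$ with $1-|a|^2\ge1/(2D^3)$, and put $\tau_1=\tau_{\mathcal Z}$. Since $Q(1)=1$ and $|Q'|\le D$ on the disc, every zero in the disc has $|1-a|\ge1/D$. The omitted zeros thus contribute at most $1/2$ to $\tau$, and $\tau_1\ge\max\{1,\tau/2\}$.

Put $h=e/\sqrt{\tau_1}$, with $h_u=0$ for $u<0$. Lemma 4 gives
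$$\|h\|=1,\qquad\sum_uh_u=\sqrt{\tau_1},\qquad\sum_u(u+1)h_u^2\le8D^4.$$
It also shows that every interval sum of $h$ has size at most $2\sqrt{\tau_1}$, and that $\tilde h$ is supported on $[-d_{\max},0]$. Finally, $\|\tilde h\|\le1$.

**Step 2: bounded losses.** Let $w_1,w_2,\dots$ be independent standard Gaussians. Choose $b$ so that $64D^5e^{-b^2/2}=\varepsilon$, where $\varepsilon=10^{-4}/D$. Then $b\le C\sqrt{\ln2D}$.

Define $X_s(t)=\sum_{r\le s}\bar w_rh_{t-r}$ recursively. Set $\bar w_s=w_s$ if
$$|w_s|\le b\quad\text{and}\quad\sup_{t\ge s}|X_{s-1}(t)|\le b.$$
Otherwise set $\bar w_s=0$ and call round $s$ *skipped*. By induction, $\sup_{t\ge s}|X_s(t)|\le2b$.

Put $\xi(t)=X_t(t)$. Under $\mathbb P_0$, each arm has an independent copy $\xi_i$, and
$$\mu_i(t)=\frac12+\frac{\xi_i(t)}{4b}\in[0,1].$$

Let $\mathcal F_s$ be generated by all Gaussians up to time $s$, the delays, and the player's randomness. Given $\mathcal F_{s-1}$, the variable $\bar w_s$ is symmetric and satisfies $|\bar w_s|\le|w_s|$. Since $\tilde\xi(s)=\sum_{r\ge s}\bar w_r\tilde h(s-r)$,
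$$\mathbb E_0[\tilde\xi(s)\mid\mathcal F_{s-1}]=0,\qquad\mathbb E_0[\tilde\xi(s)^2\mid\mathcal F_{s-1}]\le1.\tag{9}$$

The same properties make $X_{s-1}(s+n)$ sub-Gaussian with variance proxy $V_{n+1}$, where $V_n=\sum_{u\ge n}h_u^2$. For $0<V\le1$ we have $e^{-b^2/(2V)}\le Ve^{-b^2/2}$. A given round is therefore skipped with probability at most
$$2e^{-b^2/2}\sum_{n\ge0}V_n\le16D^4e^{-b^2/2}.$$

**Step 3: hidden signs.** Take $n=\lceil T/(2D)\rceil+1$ consecutive windows $W_k$ of length $2D$. Let $W_k'$ be the second half of $W_k$, and define
$$\varphi_k(s)=\sum_{t\in W_k'}q_{t-s},\qquad g_k=\frac{\langle w,\varphi_k\rangle}{\|\varphi_k\|},\qquad f_k=\frac{h*\varphi_k}{\|\varphi_k\|}.$$
The sequence $\varphi_k$ is supported in $W_k$, takes values in $[0,1]$, and sums to $D$. Thus $D/2\le\|\varphi_k\|^2\le D$.

Moreover, $\|\varphi_k\|f_k(t)=\sum_{t'\in W_k'}\tilde h(t-t')$. So $f_k$ is supported in $W_k$, although $h$ may have infinite support. With $\lambda=\sqrt{\tau_1/D}$, Step 1 gives
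$$\sum_tf_k(t)\ge\lambda D,\qquad\max_t|f_k(t)|\le3\lambda.\tag{10}$$

Reflecting $w$ along $\varphi_k$ changes the sign of $g_k$ and preserves the law of $w$. Let $F_k=1$ if no round of $W_k$ is skipped, either under $w$ or under its reflection. Otherwise let $F_k=0$. By Step 2, $\mathbb P_0(F_k=0)\le\varepsilon$.

If $F_k=1$, the reflection changes $X$ at the end of the window by $-2g_kf_k$, which vanishes at all later times. It therefore changes no later skipping decision and no indicator $F_{k'}$. It changes $\xi$ by exactly $-2g_kf_k$.

Let $\mathcal G$ record, for every arm, all the Gaussian data except the signs of those $g_k$ with $F_k=1$. The reflections preserve $\mathcal G$. Given $\mathcal G$, the hidden signs are thus independent and uniform, and
$$\xi-\sum_kF_kg_kf_k\quad\text{is }\mathcal G\text{-measurable}.\tag{11}$$
This remainder has mean zero under $\mathbb P_0$. Also, $\sum_{s\le T}\tilde\xi(s)=\sum_{t\le2Dn}\xi(t)+O(1)$.

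**Step 4: the term $\tau\ln N$.** By (9), the player's expected loss under $\mathbb P_0$ is $MT/2$. Write $F_{ik}g_{ik}=\sigma_{ik}F_{ik}|g_{ik}|$, where the $\sigma_{ik}$ are independent uniform signs, independent of $\mathcal G$. We have
$$\mathbb E_0F_{ik}|g_{ik}|\ge\sqrt{2/\pi}-\sqrt\varepsilon\ge1/2.$$
Apply Jensen's inequality over $\mathcal G$, followed by the contraction principle for signs. By (10) and (11),
$$\mathbb E_0\max_i\Big(-\sum_{s\le T}\tilde\xi_i(s)\Big)\ge\frac{\lambda D}2\,\mathbb E\max_i\sum_{k\le n}\sigma_{ik}-O(1).$$
The central limit theorem now gives regret at least $cM\sqrt{\tau T\ln N}/b$ for large $T$.

**Step 5: the term $N\tau/D$.** For $N<100$, Step 4 already implies this term. Assume $N\ge100$, and put $\Delta=0.01\sqrt{N/T}$. Define $\mathbb P_i$ by the density
$$\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_{k\le n}Z_k,\qquad Z_k=1-\Delta F_{ik}\sin g_{ik}.$$
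The law of $\mathcal G$ is unchanged. Given $\mathcal G$, the hidden signs remain independent, and those of arm $i$ have means of size at most $\Delta$.

Since $\mathbb E_0[F_kg_k\sin g_k]\ge e^{-1/2}-\sqrt\varepsilon\ge1/2$, (10) and (11) give
$$\mathbb E_i\sum_{s\le T}\tilde\xi_i(s)\le-\Delta\lambda T/4+O(1).\tag{12}$$

We next bound the player's gain. The other arms still satisfy (9), so consider arm $i$ and drop its index. Let $s\in W_k$. Then $\tilde\xi(s)$ is determined by the end of $W_{k+1}$. By reflection, each $Z_{k'}$ has conditional mean $1$ given the earlier windows. Bayes' rule and (9) yield
$$\mathbb E_i[\tilde\xi(s)\mid\mathcal F_{s-1}]=-\Delta\sum_{k'=k}^{k+1}\mathbb E_0[\tilde\xi(s)F_{k'}\sin g_{k'}\mid\mathcal F_{s-1}]+O(b\Delta^2).$$

Put $\zeta=\sum_{r\ge s}w_r\tilde h(s-r)$. Given $\mathcal F_{s-1}$, it is a centered Gaussian with variance at most $1$, and its covariance with $g_{k'}$ is $\tilde f_{k'}(s)$. Gaussian integration by parts and (10) give
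$$|\mathbb E_0[\zeta\sin g_{k'}\mid\mathcal F_{s-1}]|\le3\lambda.$$

Outside the event $\mathcal E=\{F_kF_{k+1}=0\}$, we have $\tilde\xi(s)F_{k'}=\zeta$. By (9) and Cauchy–Schwarz, this replacement changes each conditional expectation by at most $2\sqrt{\mathbb P_0(\mathcal E\mid\mathcal F_{s-1})}$.

For small $\Delta$, Bayes' rule gives $\mathbb P_0(\mathcal E\mid\mathcal F_{s-1})\le2\mathbb P_i(\mathcal E\mid\mathcal F_{s-1})$. Since $\mathcal E\in\mathcal G$, we also have $\mathbb P_i(\mathcal E)\le2\varepsilon$. The arm $A_s$ is $\mathcal F_{s-1}$-measurable, so
$$\mathbb E_i\sum_{s\le T}\tilde\xi_{A_s}(s)\ge-\Delta\big(6\lambda\,\mathbb E_in_i+8\sqrt\varepsilon\,T\big)-O(1).\tag{13}$$
Here $8\sqrt\varepsilon\le0.08\lambda$.

It remains to bound $\mathbb E_in_i$. Enlarge the transcript by including $\mathcal G$, the delays and the player's randomness at the start. After a play in round $s$, include the chosen arm's hidden signs in the at most two windows that meet $[s,s+d_{\max}]$. By (11), this determines all reports from that play.

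Each new sign of arm $i$ contributes at most $\Delta^2$ to the relative entropy between $\mathbb P_0$ and $\mathbb P_i$. The total is at most $2\Delta^2\mathbb E_0n_i$. Pinsker's inequality gives
$$\frac1N\sum_i\mathbb E_in_i\le\frac TN+T\Delta\sqrt{\frac TN}\le0.02T.$$

Combining this with (12) and (13), the regret averaged over $i$ is at least
$$\frac M{4b}(0.25-0.08-0.12)\Delta\lambda T-O(1)\ \ge\ cM\sqrt{\frac{\tau NT}{D\ln2D}}-O(1).\qquad∎$$
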